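# On the Price of Corruption in Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic $K$-armed bandits in which each change of arm costs one unit and an adversary corrupts the losses by an unknown total amount $C$. Let $\Delta_i$ be the suboptimality gaps, and put $H_1=\sum_i \log T/\Delta_i$ and $H_2=\sum_i\log T/\Delta_i^2$. For an adversary that sees the player's actions with a delay of $d$ rounds, we show that the optimal regret on the uncorrupted losses is $\Theta(H_1+H_2/d+C)$. In the standard corruption model, where $d=1$, a robust algorithm must therefore pay $\Omega(H_2)$ even on clean data, although $O(H_1)$ suffices without robustness. For an oblivious adversary and regret measured on the corrupted losses, we give an algorithm with regret $O(H_1+H_1^{1/3}C^{2/3})$. The exponent $2/3$ is optimal, in contrast to the exponent $1/2$ when switching is free.

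## 1 Introduction

In the multi-armed bandit problem with switching costs, a player chooses an arm $I_t\in[K]$ in each round $t$ and observes only its loss $\ell_{tI_t}\in[0,1]$. The player also pays one unit whenever $I_t\ne I_{t-1}$. The regret is

$$
R_T=\max_{i\in[K]}\mathbf E\Big[\sum_{t=1}^T(\ell_{tI_t}-\ell_{ti})\Big]+S,\qquad S=\mathbf E\Big[\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\}\Big]. \tag{1}
$$

The two extreme environments are well understood. For arbitrary losses fixed in advance, the minimax regret is $K^{1/3}T^{2/3}$ up to logarithmic factors (Arora et al., 2012; Dekel et al., 2014). For i.i.d. losses with optimal arm $i^*$ and gaps $\Delta_i$, define

$$
H_1=\sum_{i\ne i^*}\frac{\log T}{\Delta_i},\qquad H_2=\sum_{i\neq i^*}\frac{\log T}{\Delta_i^2},\qquad \Delta_{\min}=\min_{i\ne i^*}\Delta_i .
$$

The optimal regret is then $\Theta(H_1)$. The switching cost is negligible, because each arm can be explored in a few long runs (Agrawal et al., 1988).

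Between these extremes lies the stochastic regime with adversarial corruptions (Lykouris et al., 2018), where an adversary changes i.i.d. losses by a total amount $C$. Besides (1), it is common here to consider the regret on the uncorrupted losses,

$$
R'_T=U+S,\qquad U=\mathbf E\Big[\sum_{t=1}^T\Delta_{I_t}\Big]. \tag{2}
$$

Robustness and rare switching are in conflict in this regime. Robust algorithms explore at isolated random times, which the adversary cannot anticipate, so almost every exploratory pull is a switch. For example, Tsallis-INF has $U=O(H_1+C)$ (Zimmert and Seldin, 2021). Counting its switches as Amir et al. (2022) do gives only $O((H_1+C)/\Delta_{\min})$ for (1) and (2). To our knowledge, it has been open whether the factor $1/\Delta_{\min}$ is needed in either term, and whether logarithmic regret on clean data is compatible with $R_T=o(C)$.

This paper answers both questions. The answers depend on the *delay* $d$ with which the adversary sees the player's actions. The standard model has $d=1$, and an oblivious adversary has $d=\infty$. Table 1 summarizes the results.

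**Table 1.** Regret with switching costs in the stochastic regime with corruptions.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $d=1$, both $R_T$ and $R'_T$ | $O((H_1+C)/\Delta_{\min})$ (Tsallis-INF) | |
| | $O(H_2+C)$ [Theorem 1] | $\Omega(H_2+C)$ [Theorems 3, 4] |
| any $d$, $R'_T$ | $O(H_1+H_2/d+C)$ [Theorem 1] | $\Omega(H_1+H_2/d+C)$ [Theorems 3, 4] |
| $d=\infty$, $R_T$ | $O(H_1+H_1^{1/3}C^{2/3})$ [Theorem 2] | $\Omega(H_1+K^{1/3}C^{2/3}/\log C)$ [Theorems 3, 4] |

The bounds in the first two settings match up to universal constants, with each gap appearing individually. The lower bound $H_1+H_2/d$ is asymptotic in $T$. It holds on *uncorrupted* data for every algorithm that tolerates $\log^2T$ corrupted rounds.

In the third setting, the exponent of $C$ is optimal, and the whole bound is tight up to logarithmic factors when the gaps are constant. We do not determine how the $C^{2/3}$ term depends on small gaps (see Section 6). The algorithm for this setting also has worst-case regret $O(K^{1/3}T^{2/3})$.

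The upper bounds use a sampling rule under which an arm of probability $q_i$ is played in runs of length proportional to $\sqrt{q_i}$. The runs are short enough to keep the loss estimates stable. They are also long enough that the number of switches has the same form as the regularization term, so that both can be bounded by the regret itself. For the main lower bound, we construct an adversary under which only the first $d$ samples after each switch carry information.

## 2 Related work

For stochastic bandits with corruptions and no switching costs, additive dependence on $C$ was obtained by Gupta et al. (2019). Zimmert and Seldin (2021) proved a bound of $O(H_1+\sqrt{H_1C})$ on the corrupted losses, and Ito (2021) showed that the square root is necessary. We use the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021). Theorem 4(b) follows Ito's approach of spending the corruption budget on a hard prefix.

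For switching costs, Rouyer et al. (2021) gave an algorithm with worst-case regret $O(K^{1/3}T^{2/3})$ whose gap-dependent regret grows as $T^{1/3}$. Amir et al. (2022) improved the latter to $O(H_1/\Delta_{\min})$. Their third open question asks what can be achieved for i.i.d. losses under the same worst-case guarantee. This is the endpoint $C=0$ of Theorem 2. The logarithmic factor in the worst-case rate is studied by Gan (2026).

An adversary that sees the current action, which corresponds to $d=0$, can defeat logarithmic-regret algorithms with a logarithmic budget (Jun et al., 2018; Liu and Shroff, 2019). Theorem 3 combines such an attack with the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019).

Several components of our algorithms are known. Rouyer and Seldin (2020) used the $2/3$-Tsallis entropy, with exploration proportional to $p_i^{2/3}$, when exploration is decoupled from exploitation. Centered loss estimates appear in Hazan and Kale (2011) and Wei and Luo (2018). Lazy resampling goes back to Kalai and Vempala (2005) and Geulen et al. (2010). Terms of order $C^{2/3}$ arise in other problems with minimax regret $T^{2/3}$, such as partial monitoring, where they come with an inverse squared gap (Tsuchiya and Ito, 2024).

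## 3 Problem setting

Let $K,T\ge2$. Let $\mathcal D$ be a distribution on $[0,1]^K$ with mean $\mu$ and a unique optimal arm $i^*$. Write $\mu_*=\mu_{i^*}$ and $\Delta_i=\mu_i-\mu_*$.

**Definition 1 (Corruption with delay $d$).** Let $d\in\{1,2,\dots\}\cup\{\infty\}$. In round $t$, a clean vector $\bar\ell_t\sim\mathcal D$ is drawn independently of the past and of the player's randomness. The adversary sees $\bar\ell_1,\dots,\bar\ell_t$ and $I_1,\dots,I_{t-d}$, and chooses $\ell_t\in[0,1]^K$, possibly at random. With $c_t=\|\ell_t-\bar\ell_t\|_\infty$, the corruption level is at most $C$ if $\mathbf E\sum_{t\le T}c_t\le C$.

The player does not know $\mathcal D$, $C$ or $T$. We set $1/\infty=0$. Constants in $O(\cdot)$ are universal unless stated otherwise. We often use $K\log T\le2H_1$, and hence $K\le 3H_1$.

**Example 1 (Adaptive adversary).** The case $d=1$ is the model of Lykouris et al. (2018).

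**Example 2 (Oblivious adversary).** For $d=\infty$, the losses are independent of the player's randomness. Every fixed loss sequence is of this form, with $C\le T$.

**Remark 1.** Replacing $\ell_t$ by $\bar\ell_t$ in (1) gives (2). Hence $|R_T-R'_T|\le2C$, and in particular $U\le R_T+2C$. A bound that is linear in $C$ applies to both notions of regret.

## 4 Regret upper bound

### 4.1 Common tools

The lemmas in this subsection are proved in the appendix.

For a probability vector $p$ on $[K]$, let $\tilde p_i=\min\{p_i,1-p_i\}$ and $h_\alpha(p)=\sum_i\tilde p_i^{\,\alpha}$. We abbreviate $h=h_{1/2}$. A *leader* of $p$ is an arm of largest probability. For $\alpha\in(0,1)$,

$$
h_\alpha(p)\le2\sum_{i\ne j}p_i^\alpha\ \text{ for every }j,\qquad \sum_{i\ne j}p_i^\alpha\le h_\alpha(p)\le K^{1-\alpha}\ \text{ for a leader }j. \tag{3}
$$

Both algorithms work in phases and use follow-the-regularized-leader. Given estimates $z_1,z_2,\ldots\in\mathbb R^K$ with partial sums $Z_k$, let $p_k$ minimize $\langle Z_{k-1},p\rangle+\Psi_k(p)$ over the simplex, where

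$$
\Psi_k(p)=2\beta_k\Big(1-\sum_ip_i^{1/2}\Big)+\frac32\beta'_k\Big(1-\sum_ip_i^{2/3}\Big).
$$

The coefficients are nondecreasing in $k$, with $\beta_0=\beta_0'=0$ and $\beta_1>0$. The minimizer has positive entries, and for some scalar $\theta_k$ it satisfies

$$
f_k(p_{ki})=Z_{k-1,i}+\theta_k,\qquad f_k(x):=\beta_kx^{-1/2}+\beta'_kx^{-1/3}. \tag{4}
$$

**Lemma 1.** *Suppose $|z_{ki}|\le f_k(\tilde p_{ki})/8$ for all $k,i$, and let $v_k=\sum_i\tilde p_{ki}z_{ki}^2/f_k(\tilde p_{ki})$. For every $n$ and every arm $j$,*

$$
\sum_{k=1}^n\langle z_k,p_k-e_j\rangle\le2\sum_{k=1}^n\Big[(\beta_k-\beta_{k-1})h(p_k)+(\beta'_k-\beta'_{k-1})h_{2/3}(p_k)\Big]+10\sum_{k=1}^nv_k .
$$

*If also $\beta'_n=0$ and $|z_{ni}|\le f_n(p_{ni})/8$ for all $i$, the term $v_n$ can be omitted.*

The next lemma gives the sampling rule.

**Lemma 2.** *Let $M$ be a power of two, and let $q$ be a distribution on finitely many symbols whose entries are positive multiples of $M^{-2}$. There is a random schedule $\sigma_1,\dots,\sigma_M$ such that, for each symbol $i$:*

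1. *$\Pr[\sigma_s=i]=q_i$ for every $s$;*
2. *$i$ occurs at most $4M\sqrt{q_i}$ times;*
3. *$\Pr[\sigma_s=i,\ \sigma_{s-1}\ne i]\le4\sqrt{q_i}/M$ for every $s\ge2$.*

A phase consists of a set $\mathcal T$ of $B\le\min\{d,M\}$ consecutive rounds. At its start, the player draws a fresh schedule and assigns the first $B$ symbols to these rounds. We write $\sigma_t$ for the symbol of round $t$. If $\sigma_t\in[K]$, the player plays that arm. A *visit* to arm $i$ is a maximal run of the symbol $i$ within a phase. By Lemma 2,

$$
\mathbf E[\text{number of visits to }i\text{ in the phase}]\le q_i+4B\sqrt{q_i}/M. \tag{5}
$$

Let $m$ be the average of all losses observed before the phase, with $m=0$ in the very first phase. The estimate for the phase is

$$
z_i=\frac1{q_i}\sum_{t\in\mathcal T}\mathbf 1\{\sigma_t=i\}(\ell_{ti}-m). \tag{6}
$$

For the analysis, write $\ell_t=\nu_t+\xi_t$ with $\xi_t=\bar\ell_t-\mu$. Then $|\nu_{ti}-\mu_*|\le\Delta_i+c_t$.

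**Lemma 3.** *Let $L_i=\min\{d,4M\sqrt{q_i}\}$. Then $|z_i|\le L_i/q_i$. Conditionally on the history before the phase,*

$$
\mathbf E[z_i]=\mathbf E\sum_{t\in\mathcal T}(\ell_{ti}-m),\qquad \mathbf E[z_i^2]\le\frac2{q_i}\,\mathbf E\sum_{t\in\mathcal T}\big(1+L_i(\nu_{ti}-m)^2\big).
$$

Let $p(t)$, $q(t)$ and $m(t)$ denote the quantities of the phase containing round $t$, and define

$$
\bar U=\mathbf E\sum_{t=1}^T\langle p(t),\Delta\rangle,\qquad\Lambda=\mathbf E\sum_{t=1}^T\sum_ip_i(t)\big(\nu_{ti}-m(t)\big)^2 .
$$

Let $\rho\le1$ be any almost sure upper bound on all $\Delta_i$ and all $c_t$. The choice $\rho=1$ is always valid.

**Lemma 4.** *Suppose the first phase has at most $4\sqrt K$ rounds, and each later phase is at most twice as long as all earlier phases together. Then $\Lambda=O\big(K+\log T+\rho(\bar U+U+C)\big)$.*

### 4.2 Optimal regret for every delay

**Algorithm 1.** The input is $d$. Let $\kappa\ge96$ be a universal constant, fixed in the proof below. The player keeps a *home* arm $J_k$. In phase $k$:

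1. Set $\tau_k=4K+B_1+\dots+B_{k-1}$. Let $M_k$ be the least power of two that is at least $\sqrt{\tau_k}$, and let $B_k=\min\{d,M_k\}$.
2. Compute $p_k$ with $\beta_k=\kappa\tau_k^{1/2}$ and $\beta'_k=\kappa\tau_k^{2/3}d^{-1/3}$.
3. If $k=1$ or phase $k-1$ contained a visit, draw $J_k\sim p_k$. Otherwise keep $J=J_{k-1}$ with probability $\min\{1,p_{kJ}/p_{k-1,J}\}$. If it is not kept, draw $J_k$ with probabilities proportional to $(p_{ki}-p_{k-1,i})_+$.
4. With $u_k(x)=\min\{x,(d^2/\tau_k)^{1/3}x^{2/3}\}$, set $q_{ki}=M_k^{-2}\lceil M_k^2u_k(\tilde p_{ki})/2\rceil$ for $i\in[K]$. Give the remaining probability to an extra symbol $0$.
5. Follow the schedule for $(M_k,q_k)$ for $B_k$ rounds, playing $J_k$ on the symbol $0$. Compute $z_k$ by (6).

Step 4 gives

$$
u_k(\tilde p_{ki})/2\le q_{ki}\le u_k(\tilde p_{ki})/2+1/\tau_k, \tag{7}
$$

so the symbol $0$ has probability at least $1/4$.

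**Theorem 1.** *Against every adversary with delay $d$ and corruption level at most $C$, Algorithm 1 satisfies*

$$
\max\{R_T,R'_T\}=O\big(H_1+H_2/d+C\big).
$$

*Proof.* By Remark 1 it suffices to bound $R'_T$. If $T<K$, then $R'_T\le2K$ and we are done. Otherwise, extend the game without further corruption to the end of the current phase. This multiplies $T$ by at most $5$ and does not decrease $R'_T$. We may therefore assume that all phases are complete.

Since $B_k<2\sqrt{\tau_k}\le\tau_k$, we have $B_k\le B_{k+1}\le2B_k$, so Lemma 4 applies. We also have

$$
\sum_kB_k/\tau_k\le2\sum_k\log(\tau_{k+1}/\tau_k)\le2\log T. \tag{8}
$$

Define

$$
g_k=\frac{h(p_k)}{\tau_k^{1/2}}+\frac{h_{2/3}(p_k)}{(d\tau_k)^{1/3}},\qquad A=\mathbf E\sum_kB_kg_k .
$$

We first bound $U$ and $S$ in terms of $\bar U$ and $A$, and then bound these two quantities.

*The home arm.* We claim that $J_k$ has law $p_k$ given $Z_{k-1}$. This holds for $k=1$. Assume it holds for $k$. Given $Z_{k-1}$, the schedule of phase $k$ is independent of $J_k$. If the phase has no visit, then $Z_k=Z_{k-1}$. Conditionally on this event and on $Z_k$, the arm $J_k$ thus still has law $p_k$, and Step 3 is a maximal coupling of $p_k$ with $p_{k+1}$. If the phase has a visit, $J_{k+1}$ is drawn afresh from $p_{k+1}$. This proves the claim. Together with (7) and (8), it gives

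$$
U\le\tfrac32\bar U+2K\log T. \tag{9}
$$

*The switches.* By (7),

$$
\frac1{M_k}\sum_{i\in[K]}\sqrt{q_{ki}}\le g_k+\frac K{\tau_k},\qquad \frac1d\sum_{i\in[K]}q_{ki}\le g_k+\frac K{\tau_k}.
$$

Since $B_k\in\{M_k,d\}$ and $q_{ki}\le\sqrt{q_{ki}}$, inequality (5) bounds the conditional expected number of visits in phase $k$ by $5B_k(g_k+K/\tau_k)$.

Now suppose phase $k$ has no visit, and put $r=\tau_{k+1}/\tau_k$. The functions $f_k\le f_{k+1}$ are decreasing and $Z_k=Z_{k-1}$, so (4) forces $\theta_{k+1}\ge\theta_k$. Hence

$$
f_{k+1}(p_{k+1,i})\ge f_k(p_{ki})\ge f_{k+1}(r^2p_{ki}),
$$

that is, $p_{k+1,i}\le r^2p_{ki}$. The coupling therefore changes the home arm with probability at most $1-r^{-2}\le2\log r$.

Every switch occurs at the start of a visit, at the end of a visit, or at a change of the home arm. Each fresh draw of the home arm after the first can be charged to a visit. By (8),

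$$
S=O(A+K\log T). \tag{10}
$$

*The estimates.* Fix $k$ and $i$, drop these indices, and write $x=\tilde p_{ki}$. We claim that

$$
\frac Lq\le12\sqrt{\frac\tau x}\le\frac{12f(x)}\kappa,\qquad \frac{x}{f(x)\,q}\le\frac2\kappa\Big(\frac{x^{1/2}}{\tau^{1/2}}+\frac{x^{2/3}}{(d\tau)^{1/3}}\Big). \tag{11}
$$

If $u(x)=x$, these follow from $q\ge x/2$, $L\le8\sqrt{\tau q}$ and $f(x)\ge\kappa\sqrt{\tau/x}$. Otherwise $d^2<\tau x$ and $q\ge(d^2/\tau)^{1/3}x^{2/3}/2$. In that case

$$
L/q\le2(d\tau)^{1/3}x^{-2/3}\le2\sqrt{\tau/x},
$$

and the second bound follows from $f(x)\ge\kappa\tau^{2/3}(dx)^{-1/3}$.

As $\kappa\ge96$, the hypothesis of Lemma 1 holds. Lemma 3 and (11) give

$$
\mathbf E\sum_kv_k\le(4A+24\Lambda)/\kappa .
$$

For $k\ge2$ and $\alpha\in(0,1)$ we have $\tau_k^\alpha-\tau_{k-1}^\alpha\le B_k\tau_k^{\alpha-1}$. The first sum in Lemma 1 thus has expectation $O(\kappa(A+K))$, where $K$ accounts for $k=1$. By Lemma 3, the left side of Lemma 1 with $j=i^*$ has expectation at least $\bar U-2C$. Therefore

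$$
\bar U\le2C+O\big(\kappa(A+K)\big)+240\Lambda/\kappa .
$$

Lemma 4 and (9) show that $\Lambda\le c(H_1+\bar U+C)$ for a universal constant $c$ that does not depend on $\kappa$. Taking $\kappa=\max\{96,480c\}$ yields

$$
\bar U=O(A+H_1+C). \tag{12}
$$

*Self-bounding.* Use (3) with $j=i^*$, and apply Hölder's inequality jointly to the expectation and the sums over phases and arms. With (8), this gives

$$
A\le2(2H_1)^{1/2}\,\bar U^{1/2}+2(2H_2/d)^{1/3}\,\bar U^{2/3}.
$$

Substituting into (12) and applying Young's inequality, we obtain $\bar U+A=O(H_1+H_2/d+C)$. The theorem follows from (9) and (10). ∎

### 4.3 Sublinear dependence on oblivious corruption

To obtain $R_T=o(C)$, the player must shorten its runs when corruption inflates the estimates, and lengthen them when switches become too frequent. The next algorithm does this through a parameter $\gamma$.

**Algorithm 2.** Let $M_0$ be the least power of two with $M_0^2\ge2K$. The algorithm runs in *stages*, each with parameters $(G,\gamma)$, starting from $(K,1)$. At the start of a stage, $Z$ and the phase counter are reset, but the average $m$ is not. In phase $k$ of a stage:

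1. Set $b_k=M_0+\gamma(k-1)$. Let $M_k$ be the largest power of two that is at most $b_k$.
2. Compute $p_k$ with $\beta_k=48b_k/\gamma$ and $\beta'_k=0$. Let $j_k$ be a leader of $p_k$.
3. Set $q_{ki}=M_k^{-2}\lceil(M_k^2-K)p_{ki}\rceil$ for $i\ne j_k$, and give the remaining probability to $j_k$.
4. Follow the schedule for $(M_k,q_k)$ for $M_k$ rounds. Compute $z_k$ by (6) and $v_k$ as in Lemma 1.
5. If $\sum_{s\le k}h(q_s)>G$, start a new stage with parameters $(2G,\min\{2\gamma,1\})$. We call this an *$h$-exit*.
6. Otherwise, if $\sum_{s\le k}v_s>G$, start a new stage with parameters $(2G,\max\{\gamma/4,K/(2G)\})$. We call this a *$v$-exit*.

**Theorem 2.** *Against every oblivious adversary with corruption level at most $C$, Algorithm 2 satisfies*

$$
R_T=O\Big(H_1+\sqrt{H_1C}+(\rho H_1)^{1/3}C^{2/3}\Big)=O\big(H_1+H_1^{1/3}C^{2/3}\big).
$$

*It also satisfies $R_T=O(K^{1/3}T^{2/3})$ on every loss sequence.*

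*Proof.* The updates preserve $K/G\le\gamma\le1$. Step 3 leaves $j_k$ at least the probability that its formula would assign. Thus $j_k$ is also a leader of $q_k$, and

$$
q_{ki}\ge(1-K/M_k^2)p_{ki}\ge p_{ki}/2,\qquad h(p_k)\le3h(q_k),\qquad h(q_k)\ge K/M_k. \tag{13}
$$

The second statement uses (3), and the third uses $\tilde q_{ki}\ge M_k^{-2}$. Lemma 3 gives

$$
|z_{ki}|\le6M_k/\sqrt{p_{ki}}\le f_k(p_{ki})/8. \tag{14}
$$

Lemma 4 applies because $M_0<\sqrt{8K}$ and $M_k\le M_0+k-1$. If the horizon cuts the last phase short, we define its estimate from the rounds actually played. Let $(G_*,\gamma_*)$ be the parameters of the stage containing round $T$, and put $g=\mathbf E G_*$, which is finite.

*The regret is $O(g)$.* In a stage with $n$ phases, the exit rules ensure that

$$
\sum_{k\le n}h(q_k)\le G+\sqrt K\le2G,\qquad\sum_{k<n}v_k\le G .
$$

Also, $\beta_1h(p_1)=O(K/\gamma)=O(G)$, and $\beta_k-\beta_{k-1}=48$ for $k\ge2$. By (14) we may omit $v_n$ in Lemma 1. Thus, on every sample path and for every arm $j$,

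$$
\sum_{k\le n}\langle z_k,p_k-e_j\rangle=O(G).
$$

By (13), sampling from $q_k$ instead of $p_k$ adds at most $K/M_k\le h(q_k)$ to the expected loss of the phase. The values of $G$ over all stages sum to at most $2G_*$. By Lemma 3, the first term of (1) is therefore $O(g)$.

Every switch occurs at the start or end of a visit to an arm other than $j_k$, or at a change of leader. By (5), phase $k$ has at most $5h(q_k)$ such visits in conditional expectation. Changes of leader between stages cost at most one per stage.

Suppose that $j=j_k$ and $j'=j_{k+1}$ differ within a stage. Then $Z_{kj'}\le Z_{kj}$, so (4) and (14) give

$$
f_k(p_{kj'})-f_k(p_{kj})\le\tfrac18\big(f_k(p_{kj'})+f_k(p_{kj})\big).
$$

Hence $\sqrt{p_{kj}}\le\frac97\sqrt{p_{kj'}}$, and $1\le\sum_i\sqrt{p_{ki}}\le3h(p_k)\le9h(q_k)$. A stage therefore has $O(G)$ changes of leader. We conclude that

$$
R_T=O(g),\qquad U=O(g+C). \tag{15}
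$$

*The size of the estimates.* Let $Y$ be the sum of $v_k/\gamma$ over all phases of all stages. We have $v_k/\gamma\le M_k^{-1}\sum_i\tilde p_{ki}^{3/2}z_{ki}^2$. By Lemma 3 and (13), its conditional expectation is at most

$$
4h(p_k)+12\,\mathbf E\sum_{t\in\mathcal T}\sum_ip_{ki}(\nu_{ti}-m)^2 .
$$

Now sum over phases, and use Lemma 4, $\bar U\le2U$ and $K\le g$. This gives

$$
\mathbf EY=O\big(g+\log T+\rho(U+C)\big). \tag{16}
$$

*The final budget.* For each stage, put $x=G^2\gamma$ and $y=G/\gamma$, so that $G^3=xy$. Initially $x=KG$ and $y=G$. With primes denoting the next stage,

$$
\begin{aligned}
&\text{after an }h\text{-exit:}&&x'\le8x,&&y'=\max\{y,G'\};\\
&\text{after a }v\text{-exit:}&&x'=\max\{x,KG'\},&&y'\le8y .
\end{aligned}
$$

At a $v$-exit we have $y\le Y$. At an $h$-exit after $n$ complete phases we have $x\le\gamma\big(\sum_{k\le n}h(q_k)\big)^2$. Since $M_k\ge\gamma(k+1)/2$ and $n\le T/2$,

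$$
\sum_{k\le n}\frac1{M_k}\le\frac{2\log T}\gamma,\qquad T\ge\frac{\gamma n^2}4 .
$$

Let $W=\sum_{t\le T}\langle q(t),\Delta\rangle$, so that $\mathbf EW=U$. By (3) and the Cauchy–Schwarz inequality,

$$
x\le4\gamma\Big(\sum_{k\le n}\sum_{i\ne i^*}\frac1{M_k\Delta_i}\Big)\Big(\sum_{k\le n}M_k\langle q_k,\Delta\rangle\Big)\le8H_1W .
$$

Also, $x\le\gamma Kn^2\le4KT$. Induction over the stages now yields

$$
G_*^2\gamma_*\le KG_*+64\min\{H_1W,KT\},\qquad G_*/\gamma_*\le G_*+8Y .
$$

Multiply these inequalities and take cube roots. Hölder's and Jensen's inequalities then give

$$
g^3\le\big(Kg+64\min\{H_1U,KT\}\big)\,(g+8\,\mathbf EY). \tag{17}
$$

If $g\le H_1$, the first claim follows from (15). Otherwise (15)–(17) give

$$
g^3=O\big(H_1(g+C)(g+\rho C)\big)=O\big(H_1g^2+H_1Cg+\rho H_1C^2\big),
$$

which implies the first claim.

For the second claim, $U,C\le T$ in (16) and (17) gives $g^3=O(K(g+T)^2)$. Hence $g=O(K+K^{1/3}T^{2/3})$, which suffices when $T\ge K$. When $T<K$, the trivial bound $R_T\le2T$ suffices. ∎

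## 5 Regret lower bound

A *Bernoulli instance* has independent Bernoulli arms with means $\mu\in(0,1)^K$ and a unique optimal arm. We write $\mathrm{kl}$ for the Bernoulli relative entropy. In this section the algorithm may know $T$ and $d$.

We begin with what robustness costs on clean data.

**Theorem 3.** *Let $b\in(0,1)$. Suppose that, on every Bernoulli instance, an algorithm has $R'_T=O(T^b)$ uniformly over all adversaries with delay $d$ that corrupt at most $\log^2T$ rounds. The constant may depend on the instance. Then, on every Bernoulli instance without corruption,*

$$
\liminf_{T\to\infty}\frac{R'_T}{\log T}\ge(1-b)\sum_{i\ne i^*}\frac{\Delta_i+1/d}{\mathrm{kl}(\mu_i,\mu_*)} .
$$

Since $\mathrm{kl}(\mu_i,\mu_*)\le\Delta_i^2/(\mu_*(1-\mu_*))$, this gives $R'_T=\Omega(H_1+H_2/d)$ for fixed $b$ and, say, $\mu_*\in[1/4,3/4]$.

*Proof.* Let $N_i(t)$ be the number of pulls of arm $i$ up to round $t$. Call round $t$ *fresh* if $t\le d$ or $I_{t-d}\ne I_t$, and let $F_i$ be the number of fresh pulls of arm $i$. For a fresh round $t$, the interval $(t-d,t]$ contains round $1$ or a switch. For finite $d$, there are therefore at most $d$ fresh rounds per switch, plus $d$ more. Since also $F_i\le N_i(T)$, for every $d$ we have

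$$
R'_T\ge\sum_{i\ne i^*}(\Delta_i+1/d)\,\mathbf EF_i-1. \tag{18}
$$

Let $P$ be the law of the uncorrupted game on $\mu$. We may assume that the limit inferior is finite and restrict $T$ to a subsequence attaining it. Then $\mathbf E_PN_i(T)=O(\log T)$ for $i\ne i^*$, with a constant depending on the instance and the algorithm.

Fix $i\ne i^*$ and $x\in(0,\mu_*)$, and put $n=\lfloor\log^2T\rfloor$. Define a second game, with law $Q$, in which the clean mean of arm $i$ is changed to $x$. Whenever $I_{t-d}=i$ and $N_i(t-d)\le n$, the adversary replaces the loss of arm $i$ in round $t$ by an independent Bernoulli variable of mean $\mu_i$. This adversary has delay $d$ and corrupts at most $n$ rounds.

Stop the game at the $n$-th pull of arm $i$ or at round $T$, whichever comes first. Up to this time, the conditional law of the observed loss differs under $P$ and $Q$ only at fresh pulls of arm $i$. By the chain rule, the relative entropy between the stopped observation histories is at most $\mathbf E_P[F_i]\,\mathrm{kl}(\mu_i,x)$. The event $\mathcal E=\{N_i(T)<n\}$ is determined by the stopped history, so data processing gives

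$$
\mathbf E_P[F_i]\,\mathrm{kl}(\mu_i,x)\ge\mathrm{kl}\big(P(\mathcal E),Q(\mathcal E)\big)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2 .
$$

Markov's inequality shows that $P(\mathcal E)\to1$. Under $Q$, arm $i$ is optimal, and

$$
R'_T\ge(\mu_*-x)(T-n)\,Q(\mathcal E).
$$

The hypothesis thus implies $Q(\mathcal E)=O(T^{b-1})$. It follows that $\liminf\mathbf E_PF_i/\log T\ge(1-b)/\mathrm{kl}(\mu_i,x)$. Let $x\uparrow\mu_*$ and substitute into (18). ∎

In particular, no algorithm can attain the bound of Theorem 1 for all delays at once. Its behavior on clean data must already be suited to the shortest delay it is meant to withstand.

We next consider the dependence on $C$.

**Theorem 4.** *Fix any algorithm and any Bernoulli instance. In each case below, there are a relabeling of the arms and an adversary with corruption level at most $C$ for which the stated bound holds.*

*(a) If $2\le C\le\Delta_{\min}T$, an oblivious adversary forces $R'_T\ge C/8$.*

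*(b) If $K\le C\le T$, an oblivious adversary forces $R_T=\Omega(K^{1/3}C^{2/3}/\log C)$.*

*(c) If $4\le C\le T$, an adversary with delay $1$ forces $R_T\ge C/4$.*

Part (a) is the indistinguishability argument of Lykouris et al. (2018). Part (c) uses the usual adaptive strategy against a player who pays for switches (see Altschuler and Talwar, 2018). Part (b) uses the following result.

**Lemma 5 (Dekel et al., 2014).** *For $n\ge K\ge2$ and any algorithm, there is a fixed sequence of $n$ loss vectors in $[0,1]^K$ on which $R_n=\Omega(K^{1/3}n^{2/3}/\log n)$.*

*Proof of Theorem 4.* (a) Let $\mu'$ be obtained from $\mu$ by exchanging the best arm with a second-best arm. Put $n=\lfloor C/(2\Delta_{\min})\rfloor$. On $\mu'$, the adversary gives the first $n$ loss vectors the law they have under $\mu$. Coupling the two affected coordinates monotonically, this costs at most $2\Delta_{\min}$ per round in expectation.

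The first $n$ actions then have the same law in this game and in the uncorrupted game on $\mu$. For every arm, its gaps in the two instances sum to at least $\Delta_{\min}$. One of the two games therefore has $U\ge n\Delta_{\min}/2\ge C/8$.

(b) Put $n=\lfloor C\rfloor$, and overwrite the first $n$ loss vectors by the sequence of Lemma 5. Relabel the clean instance so that its optimal arm is a best arm for this sequence. The relabeling does not affect the first $n$ rounds, and every later round adds nonnegative expected regret against that arm.

(c) Put $n=\lfloor C\rfloor$, $\ell_1=0$, and $\ell_{ti}=\mathbf 1\{i=I_{t-1}\}$ for $2\le t\le n$. In each of these $n-1$ rounds the player pays one unit, as a loss or as a switch. Some arm has expected loss at most $(n-1)/K$ over these rounds. Making it the optimal clean arm gives $R_T\ge(n-1)/2\ge C/4$. ∎

## 6 Discussion

Theorems 1, 3 and 4 determine the regret on the uncorrupted losses up to constant factors for every delay. Switching costs do not change the order of the corruption term. They add a term $H_2/d$, which is paid whether or not any corruption occurs. Once $d\ge1/\Delta_{\min}$, this term is at most $H_1$, and robustness and rare switching are compatible at a constant-factor cost.

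For regret on the corrupted losses, the optimal exponent of $C$ is $1$ when $d=1$ and $2/3$ when $d=\infty$. In the latter case one question remains open. If all gaps equal $\Delta$, the $C^{2/3}$ terms in Theorems 2 and 4(b) differ by a factor of $\Delta^{-1/3}$, apart from logarithms. Theorem 2 removes this factor when $\rho=O(\Delta)$, so the question concerns corruptions that are much larger than the gap in some rounds. We have also not treated $R_T$ at intermediate delays beyond Theorem 1, or instances with several optimal arms.

## A Appendix

### A.1 Proof of Lemma 1

Let $D_k$ be the Bregman divergence of $\Psi_k$, and define

$$
\Phi_k(u)=\langle Z_{k-1},u\rangle+\Psi_k(u),\qquad \pi_k=\Psi_{k-1}(p_k)-\Psi_k(p_k),\qquad s_k(u)=\langle z_k,p_k-u\rangle-D_k(u,p_k).
$$

By (4), $\Phi_k(u)=\Phi_k(p_k)+D_k(u,p_k)$ on the simplex. Consequently,

$$
\langle z_k,p_k\rangle=\Phi_{k+1}(p_{k+1})-\Phi_k(p_k)+\pi_{k+1}+s_k(p_{k+1}).
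$$

We also have $\Phi_1(p_1)=-\pi_1$ and $\Phi_n(p_n)=Z_{n-1,j}-D_n(e_j,p_n)$. Summing gives

$$
\sum_{k\le n}\langle z_k,p_k-e_j\rangle=\sum_{k\le n}\pi_k+\sum_{k<n}s_k(p_{k+1})+s_n(e_j).
$$

By (3), $\sum_ip_i^\alpha-1\le h_\alpha(p)$, which bounds $\pi_k$ as required. It remains to show that $s_k(u)\le10v_k$ on the simplex. We drop the index $k$.

For $x>0$ and $y>-f(x)$, let

$$
\phi_x(y)=\max_{w\ge0}\Big\{y(x-w)-\int_x^w\big(f(x)-f(r)\big)\,dr\Big\}.
$$

The maximizer satisfies $f(w)=f(x)+y$. Thus $\phi_x(0)=\phi'_x(0)=0$ and

$$
\phi_x''(y)=1/|f'(w)|\le3w/f(w).
$$

If $y\ge-f(x)/4$, then $f(w)\ge\frac34f(x)$. Since $f(rx)\le r^{-1/3}f(x)$ for $r\ge1$, this implies $w\le(4/3)^3x$. Hence $\phi''_x\le10x/f(x)$ on this range, and $\phi_x(y)\le5xy^2/f(x)$.

Subtracting a scalar $a$ from every coordinate of $z$ does not change $s(u)$. Therefore

$$
s(u)\le5\sum_i\frac{p_i(z_i-a)^2}{f(p_i)}\qquad\text{whenever }|z_i-a|\le f(p_i)/4\text{ for all }i.
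$$

If every $p_i\le1/2$, take $a=0$. Otherwise let $p_l>1/2$ and take $a=z_l$. For $i\ne l$ we have $p_i=\tilde p_i\le\tilde p_l$, so $f(\tilde p_l)\le f(p_i)$ and the condition holds. Moreover, $\sum_{i\ne l}p_i/f(p_i)\le\tilde p_l/f(\tilde p_l)$. Using $(z_i-z_l)^2\le2z_i^2+2z_l^2$ gives $s(u)\le10v$.

For the last statement of the lemma, $\beta'=0$ gives

$$
\frac{D(e_j,p)}\beta=\sum_{i\ne j}\sqrt{p_i}+\frac{(1-\sqrt{p_j})^2}{\sqrt{p_j}} .
$$

Since $1-\sqrt{p_j}\le\sum_{i\ne j}\sqrt{p_i}$, the additional hypothesis yields

$$
\langle z,p-e_j\rangle\le\frac\beta8\Big(\sum_{i\ne j}\sqrt{p_i}+\frac{1-p_j}{\sqrt{p_j}}\Big)=\frac{D(e_j,p)+2\beta(1-\sqrt{p_j})}8\le\frac38D(e_j,p).
$$

Thus $s_n(e_j)\le0$. ∎

### A.2 Proof of Lemma 2

Number the cells of an $M\times M$ grid by interleaving the binary digits of their row and column indices (Morton, 1966). This numbering has two properties:

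- The numbers increase along each row.
- Each set of numbers of the form $[a4^r,(a+1)4^r)$ within the grid is a square of side $2^r$.

Give each symbol $i$ an interval of $n_i=M^2q_i$ consecutive numbers. Choose a cell uniformly at random, and read the symbols of its row cyclically, starting from that cell. Each position in the resulting schedule corresponds to a uniformly random cell, which proves property 1.

Let $r$ be the least integer with $4^r\ge n_i$. The cells of symbol $i$ lie in at most two squares of side $2^r<2\sqrt{n_i}$. They therefore meet at most $4\sqrt{n_i}$ columns, which proves property 2.

They also meet at most $4\sqrt{n_i}$ rows, and in each row they form an interval. Hence at most $4\sqrt{n_i}$ cells have symbol $i$ and a cyclic predecessor with a different symbol. Dividing by $M^2$ proves property 3. ∎

### A.3 Proof of Lemma 3

The symbol $i$ occurs at most $L_i$ times in the phase, and $|\ell_{ti}-m|\le1$. This proves the bound on $|z_i|$.

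The phase has at most $d$ rounds, so the adversary sees none of its actions before it ends. Given the earlier history, the schedule is thus independent of $(\ell_t,\bar\ell_t)_{t\in\mathcal T}$. The formula for $\mathbf E[z_i]$ follows from property 1 of Lemma 2.

Finally, the Cauchy–Schwarz inequality gives

$$
q_i^2z_i^2\le2\Big(\sum_{t\in\mathcal T}\mathbf 1\{\sigma_t=i\}\xi_{ti}\Big)^2+2L_i\sum_{t\in\mathcal T}\mathbf 1\{\sigma_t=i\}(\nu_{ti}-m)^2 .
$$

The variables $\xi_{ti}$ are centered, independent across rounds, and bounded by one in absolute value. The first term therefore has expectation at most $2q_i|\mathcal T|$. In the second term, independence lets us replace each indicator by $q_i$ in expectation. ∎

### A.4 Proof of Lemma 4

Let $a_t=\Delta_{I_t}+c_t$, so that $\mathbf E\sum_ta_t^2\le2\rho(U+C)$. The process $X_n=\sum_{s\le n}\xi_{sI_s}$ is a martingale whose increments have conditional variance at most $1/4$. Doob's inequality gives $\mathbf E\max_{n\le t}X_n^2\le t$.

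If round $t$ is not in the first phase, $m(t)$ is an average over the first $n$ rounds for some $n\in[t/3,t]$. Hence

$$
|m(t)-\mu_*|\le\frac3t\max_{n\le t}|X_n|+\frac3t\sum_{s\le t}a_s .
$$

Hardy's inequality states that $\sum_t\big(t^{-1}\sum_{s\le t}a_s\big)^2\le4\sum_ta_t^2$. Adding the contribution of the first phase, we obtain

$$
\mathbf E\sum_{t\le T}(m(t)-\mu_*)^2\le4\sqrt K+18(1+\log T)+144\rho(U+C).
$$

The lemma now follows from

$$
(\nu_{ti}-m(t))^2\le4\rho(\Delta_i+c_t)+2(m(t)-\mu_*)^2,
$$

after averaging over $i$ with weights $p_i(t)$ and summing over $t$. ∎
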